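# Sampling via Probabilistic Inference: Square-Root Query Complexity and Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

One run of exact inference in a probabilistic model returns the probability of the evidence and the posterior marginal of every unobserved variable. The classical reduction from sampling to counting spends $n$ such runs on one sample of $n$ variables. We show that the optimal number is $\widetilde\Theta(\sqrt n)$. Our algorithm draws an exact sample from any distribution on $[q]^n$ with $O(\sqrt{n\log q}\,\log n)$ inference calls in expectation. This bound counts all calls, whereas the known square-root guarantee for general distributions counts parallel rounds and makes at least linearly many calls. We prove that $\Omega(\min\{n,\sqrt{n\log q}\})$ calls are necessary, even for approximate sampling. We also prove that nearly $n$ calls are necessary if the oracle returns only probabilities or only marginals. Without any tuning, the same algorithm makes $\widetilde O(1+\sqrt{\mathcal D})$ calls, where $\mathcal D$ is the effective total correlation of the target, and it remains exact when the marginals come from a learned predictor. As a consequence, any distribution whose network polynomial has an arithmetic circuit of size $s$, with subtraction allowed, can be sampled in expected time $\widetilde O(s\sqrt n)$.

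## 1 Introduction

Inference and sampling are the two basic operations on a probabilistic model. Inference takes a partial assignment, called the evidence, and computes its probability together with the posterior marginals of the other variables. These outputs usually come together. Message passing produces all of them in one run, and for a model given by an arithmetic circuit they are the value and the gradient of the circuit (Darwiche, 2003).

A model with tractable inference need not come with a direct sampler. Circuits with negative weights, for example, have no latent variables from which to sample ancestrally (Loconte et al., 2024). The general remedy is the reduction of Jerrum et al. (1986): compute a marginal, draw one variable, add it to the evidence, and repeat. One sample then costs $n$ runs of inference. To our knowledge, it has remained open whether $o(n)$ runs suffice for every distribution. This is the question we study:

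> *How many inference calls does one sample require?*

### 1.1 Query efficiency and adaptivity

Much is known about the number of *parallel rounds*. Karp et al. (1988) found a matroid basis in $O(\sqrt n)$ rounds of oracle calls. For sampling from an arbitrary distribution, Anari et al. (2024) achieved $\widetilde O(n^{2/3})$ rounds of counting queries, and proved that $\widetilde\Omega(n^{1/3})$ rounds are needed with polynomially many queries. The autospeculation algorithm of Anari et al. (2025) improved the upper bound to $\widetilde O(\sqrt n)$ rounds. These samplers run many queries at once, and their total number of queries remains at least linear in the worst case.

A second line of work, on masked diffusion models, reduces the total number of calls for structured targets. These samplers draw several variables independently from their current marginals and accept the resulting bias (Li and Cai, 2025; Chen et al., 2025; Lavenant and Zanella, 2025). Dmitriev et al. (2026) reach Kullback–Leibler (KL) error $\varepsilon$ with $\widetilde O(\mathcal D/\varepsilon)$ calls, where $\mathcal D$ is their effective total correlation. Kawata et al. (2026) obtain sublinearly many calls for targets with hidden forest structure, under further assumptions. Since $\mathcal D$ can be of order $n$, these results leave the worst case unchanged. They also raise a second question:

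> *Can an exact sampler benefit from weak dependence without being told about it?*

### 1.2 Our contributions

We answer both questions with one algorithm.

- **A square-root upper bound.** Every distribution on $[q]^n$ can be sampled exactly with $O(\sqrt{n\log q}\,\log n)$ inference calls in expectation (Theorem 1). For general arithmetic circuits, this lowers the cost of a sample from $O(sn)$ to $\widetilde O(s\sqrt n)$ sequential operations.

- **Matching lower bounds.** Every sampler needs $\Omega(\min\{n,\sqrt{n\log q}\})$ calls, so the query complexity is determined up to one factor of $\log n$ (Theorem 2). With only probabilities, or only marginals, $\Omega(n/\log n)$ calls are needed (Theorem 3).

- **Adaptivity and learned marginals.** The algorithm makes $\widetilde O(1+\sqrt{\mathcal D})$ calls without knowing $\mathcal D$, and this dependence is optimal (Theorem 4). Errors in the marginals increase its cost but never bias its output (Theorem 5).

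The main new ingredient is a way to recycle rejected proposals. We attach a height to each proposal and move a rejected point by a measure-preserving map until it reaches the region that the proposal distribution fails to cover. Only points that the map moves are ever visited, and the entropy chain rule controls their total volume.

| Paper | One call returns | Output | Rounds | Total calls |
|---|---|---|---|---|
| Jerrum et al. (1986) | one marginal | exact | $n$ | $n$ |
| Anari et al. (2024) | one marginal | exact | $n^{2/3}$ | $n$ |
| Anari et al. (2025) | one marginal | exact | $\sqrt n$ | $n$ |
| Dmitriev et al. (2026) | all marginals | KL error $\varepsilon$ | $\mathcal D/\varepsilon$ | $\mathcal D/\varepsilon$ |
| **Corollary 2** | one marginal | exact | $1+\sqrt{\mathcal D}$ | $n$ |
| **Theorems 1 and 4** | probability and all marginals | exact | $1+\sqrt{\mathcal D}$ | $1+\sqrt{\mathcal D}$ |

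**Table 1.** Guarantees for general targets, up to logarithmic factors. One always has $\mathcal D\le n\log q$. By Theorem 3, the last entry is unattainable with the oracles in the other rows.

### 1.3 Notation

Throughout, $n,q\ge2$, the target $\mu$ is a distribution on $[q]^n$, and $X\sim\mu$. We write $\mu(x_S)=\Pr(X_S=x_S)$, and $\mu_i(\cdot\mid x_S)$ is the conditional law of $X_i$. Entropy, mutual information and total variation distance are denoted by $\mathcal H$, $\mathrm I$ and $\mathrm{TV}$. Logarithms are natural unless a base is shown, and $\ell_n=\lceil\log_2n\rceil$. The notation $\widetilde O$ hides factors polynomial in $\log n$ and $\log q$. The interval $(a,b]$ of coordinates is $\{a+1,\dots,b\}$, and $wy$ denotes concatenation.

## 2 Preliminaries of sampling via inference

### 2.1 The inference oracle

**Definition 1.** A query to the *inference oracle* is a set $S\subseteq[n]$ with an assignment $x_S$. The answer is the probability $\mu(x_S)$ and, if it is positive, the marginals $\mu_i(\cdot\mid x_S)$ for all $i\notin S$.

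A sampler knows $n$ and $q$ and accesses $\mu$ only through the oracle. It may use exact real arithmetic and uniform random variables. It is *$\varepsilon$-accurate* if its output law is within total variation distance $\varepsilon$ of $\mu$. We write $Q$ for its total number of queries.

### 2.2 Drafts and speculative sampling

Split $(0,n]$ recursively into two halves whose lengths differ by at most one, stopping at singletons. At each depth $k<\ell_n$, the resulting tree has $2^k$ intervals. They partition $[n]$ and have lengths in $\{\lambda,\lambda+1\}$, where $\lambda=\lfloor n/2^k\rfloor$. All deeper nodes are singletons.

Let $I=(a,b]$ be a node. A prefix $w\in[q]^a$ is *feasible* if $\mu(w)>0$. For such a prefix and any $J\subseteq(a,n]$, define
$$
\mu_I^w(x)=\frac{\mu(wx)}{\mu(w)},\qquad \nu_J^w(x)=\prod_{i\in J}\mu_i(x_i\mid w).
$$
We call $\nu_I^w$ the *draft* for the conditional target $\mu_I^w$. One query at $w$ reveals the whole draft, and one more evaluates $\mu_I^w$ at a point.

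Speculative sampling (Leviathan et al., 2023; Chen et al., 2023) draws $x$ from the draft and keeps it with probability $\min\{1,\mu_I^w(x)/\nu_I^w(x)\}$. A rejection has probability $\gamma=\mathrm{TV}(\mu_I^w,\nu_I^w)$, and it must be followed by a draw from the normalized residual $(\mu_I^w-\nu_I^w)_+$.

Autospeculation (Anari et al., 2025) uses this tree and these drafts. It samples the residual by filtering fresh exact samples, generated recursively on the two halves. This takes $1/\gamma$ attempts on average. The expected number of recursive attempts is therefore $\gamma\cdot(1/\gamma)=1$, however small $\gamma>0$ is. Parallelism hides this cost, but the total number of calls stays linear even with the inference oracle.

### 2.3 This paper: recycled speculation

For a probability mass function $p$, let
$$
A(p)=\{(x,u):0<u\le p(x)\}
$$
be the region under its graph. Let $m$ be the product of counting measure and Lebesgue measure. Then
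$$
m(A(p))=1,\qquad m\big(A(p)\setminus A(p')\big)=\mathrm{TV}(p,p').\tag{1}
$$
A point $(x,u)$ is uniform on $A(p)$ exactly when $x\sim p$ and $u/p(x)$ is an independent uniform variable on $(0,1]$.

Algorithm 1 turns a uniform point under the draft into a uniform point under the target. Here $L$ and $R$ are the left and right children of $I$, and a string on $I$ is written $(y,z)$ accordingly.

**Algorithm 1 (Recycled speculation).**

> **Main**
> 1. Relabel the coordinates by a uniformly random permutation.
> 2. Draw $(x,u)$ uniformly from $A(\nu_{[n]}^{\varnothing})$.
> 3. Set $(x,u)\leftarrow\mathsf{Correct}([n],\varnothing,x,u)$. Undo the relabeling and output $x$.
>
> $\mathsf{Correct}(I,w,x,u)$
> 1. If $u\le\mu_I^w(x)$, return $(x,u)$.
> 2. Repeat $(x,u)\leftarrow\mathsf{Sweep}(I,w,x,u)$ until $u>\nu_I^w(x)$. Return $(x,u)$.
>
> $\mathsf{Sweep}(I,w,(y,z),u)$
> 1. Set $(y,v)\leftarrow\mathsf{Correct}(L,w,y,u/\nu_R^w(z))$, and then $u\leftarrow v\,\nu_R^w(z)$.
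> 2. Set $(z,v)\leftarrow\mathsf{Refresh}(\nu_R^w,\nu_R^{wy},z,u/\mu_L^w(y))$.
> 3. Set $(z,v)\leftarrow\mathsf{Correct}(R,wy,z,v)$. Return $((y,z),\,v\,\mu_L^w(y))$.
>
> $\mathsf{Refresh}(p,p',z,v)$
> 1. If $v\le p'(z)$, return $(z,v)$.
> 2. Draw $(z,v)$ uniformly from $A(p')$ until $v>p(z)$. Return $(z,v)$.

At a singleton the draft equals the target, so $\mathsf{Correct}$ returns immediately. The routine $\mathsf{Refresh}$ works with two known product distributions and makes no queries.

Whenever $\mathsf{Correct}(I,w,\cdot,\cdot)$ is called, the oracle's answer at $w$ is already known. Apart from the sweeps nested inside it, a sweep therefore makes at most three queries: one for the initial test in each child, and one at the updated prefix $wy$. Adding the two queries at the root gives
$$
Q\le2+3\cdot(\text{total number of sweeps}).\tag{2}
$$

## 3 Main results

This section states the results and outlines the main arguments. Complete proofs are in the appendix.

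### 3.1 General target distributions

#### 3.1.1 A square-root upper bound

**Theorem 1.** *For every distribution $\mu$ on $[q]^n$, Algorithm 1 terminates almost surely, its output has law exactly $\mu$, and*
$$
\mathbb E[Q]\le2+4\ell_n\sqrt{n\log q}.
$$

The theorem needs no assumption on the target. In particular, hard constraints and arbitrarily small probabilities are allowed. By Markov's inequality, stopping after $1/\varepsilon$ times this many queries gives an $\varepsilon$-accurate sampler with a fixed budget.

*Proof sketch.* A sweep carries a uniform point through the regions under four distributions:
$$
\begin{aligned}
p_0(y,z)&=\nu_L^w(y)\,\nu_R^w(z), & p_1(y,z)&=\mu_L^w(y)\,\nu_R^w(z),\\
p_2(y,z)&=\mu_L^w(y)\,\nu_R^{wy}(z), & p_3(y,z)&=\mu_L^w(y)\,\mu_R^{wy}(z).
\end{aligned}\tag{3}
$$
The first is the draft and the last is the target. Since a sweep preserves measure, iterating it carries $A(p_0)\setminus A(p_3)$ onto $A(p_3)\setminus A(p_0)$. This gives exactness.

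A sweep fixes every point lying under all four graphs, so the iteration never enters that set. The expected number of sweeps is at most the volume of the rest of $A(p_0)$, which is of order at most $\sqrt{\mathrm{KL}(p_3\|p_0)}$. This replaces the factor $1$ from Section 2.2. Under a random ordering, these quantities sum to $O(\sqrt{n\log q})$ on each level of the tree. ∎

The bound gives a faster sequential sampler for circuits. The *network polynomial* of a weight function $g:[q]^n\to[0,\infty)$ is
$$
f(\theta)=\sum_x g(x)\prod_{i=1}^n\theta_{i,x_i}.
$$

**Corollary 1.** *Suppose that $g\not\equiv0$ and that $f$ is computed by a circuit of size $s\ge nq$ with binary gates $+,-,\times$ and real constants. Then $\mu\propto g$ can be sampled exactly with $O(s\sqrt{n\log q}\,\log n)$ real operations in expectation.*

Special circuits, such as monotone ones, have faster samplers. Corollary 1 assumes neither monotonicity nor decomposability.

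#### 3.1.2 Matching lower bounds

**Theorem 2.** *Let $k\le n$ be a positive even integer, and let $r$ be an integer with $1\le r\le\min\{k,\log_2q\}$. There is a family of distributions on $[q]^n$, each of entropy $(kr/2)\log2$, with the following property. Every sampler that is $\varepsilon$-accurate on the family satisfies, on some member,*
$$
\mathbb E[Q]\ge\frac{1-\varepsilon}{8}\sqrt{kr}-1.
$$

Taking $k$ and $r$ as large as possible gives $\Omega(\min\{n,\sqrt{n\log q}\})$ for every fixed $\varepsilon<1$. The better of Algorithm 1 and the classical reduction is thus optimal within a factor $O(\log n)$, for every alphabet size.

*Proof sketch.* Pair up the bits by a hidden matching and impose a random parity constraint on each pair. By the birthday paradox, a query that assigns many unexplored bits is likely to violate a constraint and be answered by zero. A smaller query reveals few pairs. Producing a valid string requires all of them. ∎

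The next result shows that the speedup needs both parts of the oracle's answer.

**Theorem 3.** *Let $q=2$ and $n\ge6$. Consider a sampler that is $1/4$-accurate for every target and always makes at most $Q_0$ queries.*

1. *If the oracle returns only $\mu(x_S)$, then $Q_0\ge n$.*
2. *If the oracle returns only the conditional marginals, then $Q_0\ge\lfloor n/2\rfloor/(8\log_2n+32)$. This holds even for targets of full support.*

Part 2 hides a linear code of unknown dimension inside the uniform distribution. Codes were used for related lower bounds by Anari et al. (2024) and Chen et al. (2025).

### 3.2 Structured targets and learned marginals

#### 3.2.1 Preliminaries

For $0\le t<n$, let $h_t$ be the average of $\mathcal H(X_i\mid X_S)$ over sets $S$ of size $t$ and coordinates $i\notin S$. For $1\le s<n$, put $\iota_s=h_{s-1}-h_s$. This is the average of $\mathrm I(X_i;X_j\mid X_S)$ over sets of size $s-1$ and distinct $i,j\notin S$. Hence
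$$
\iota_s\ge0,\qquad\sum_{s=1}^{n-1}\iota_s\le h_0\le\log q.\tag{4}
$$
This telescoping bound is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). We measure dependence by
$$
\mathcal D=\sum_{s=1}^{n-1}\omega_s\iota_s,\qquad\omega_s=\frac{s(n-s)}{n+1}.\tag{5}
$$
Up to a factor $e/(e-1)$, this is the effective total correlation of Dmitriev et al. (2026); see Appendix C.1.

By the chain rule, $\sum_s(n-s)\iota_s$ is the total correlation $\sum_i\mathcal H(X_i)-\mathcal H(X)$. Similarly, $\sum_s s\,\iota_s$ is the dual total correlation $\mathcal H(X)-\sum_i\mathcal H(X_i\mid X_{[n]\setminus\{i\}})$. Since $\omega_s\le\min\{s,n-s\}$, the quantity $\mathcal D$ is at most each of these, and in particular $\mathcal D\le\mathcal H(X)$.

#### 3.2.2 An adaptive upper bound

**Theorem 4.** *For every target, Algorithm 1 also satisfies*
$$
\mathbb E[Q]\le2+\ell_n\Big(3+7\sqrt{\mathcal D\log(en)}\Big).
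$$

The algorithm has no parameters, and this bound does not involve the alphabet size. For $2\le D\le n$, Theorem 2 with $r=1$ and $k=2\lfloor D/2\rfloor$ shows that $\Omega(\sqrt D)$ queries are needed on binary targets with $\mathcal D\le D$. The following examples illustrate the bound.

- **Small support.** A target with at most $M$ atoms has $\mathcal D\le\log M$, so it needs $\widetilde O(1+\sqrt{\log M})$ calls.
- **Rare events.** A product distribution conditioned on an event of probability $\alpha$ has total correlation at most $\log(1/\alpha)$. It needs $\widetilde O(1+\sqrt{\log(1/\alpha)})$ calls.
- **Latent variables.** If the coordinates are independent given $W$, then the dual total correlation is at most $\mathrm I(X;W)$ (Dmitriev et al., 2026, Lemma 1). Such a target needs $\widetilde O(1+\sqrt{\mathrm I(X;W)})$ calls.

The same algorithm gives an adaptive guarantee in the parallel model of Anari et al. (2024, 2025).

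**Corollary 2.** *Suppose that each query returns a single conditional marginal. Then $\mu$ can be sampled exactly with at most $2n(1+\ell_n)$ queries in expectation. The expected number of parallel rounds obeys the bounds of both Theorem 1 and Theorem 4.*

#### 3.2.3 Learned marginals

Suppose now that we have an exact counter, which returns only $\mu(x_S)$, and a predictor that returns estimates $\widehat\mu_i(\cdot\mid x_S)$ for all $i\notin S$. Define
$$
e_t=\mathbb E\,\mathrm{KL}\big(\mu_i(\cdot\mid X_S)\,\|\,\widehat\mu_i(\cdot\mid X_S)\big),\qquad\mathcal E=\sum_{t=0}^{n-1}e_t,
$$
where $S$ is a uniform set of size $t$ and $i$ is uniform outside $S$. Thus $\mathcal E$ is the predictor's excess cross-entropy loss on a whole sequence revealed in random order.

**Theorem 5.** *For every predictor, $\mu$ can be sampled exactly by a procedure in which each step makes at most one predictor call and $q$ counter calls. The expected number of steps is at most*
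$$
2+\ell_n\Big(\min\Big\{4\sqrt{n\log q},\ 3+7\sqrt{\mathcal D\log(en)}\Big\}+11\sqrt{n\mathcal E}\Big).
$$

On a binary alphabet, the counter alone needs $\Omega(n)$ calls by Theorem 3. Any predictor with excess loss $o(1/\log^2n)$ per variable makes the number of calls sublinear.

## 4 Discussion

We have shown that one sample costs $\widetilde\Theta(\sqrt n)$ inference calls, and that the cost for a given target is at most about the square root of its effective total correlation. The gain comes from using marginals to propose and probabilities to verify. Either one alone leaves the cost nearly linear.

Several questions remain. A factor of $\log n$ separates Theorems 1 and 2. Our upper bounds hold in expectation, and we do not know whether a fixed budget of $\sqrt n\,\mathrm{polylog}(nq/\varepsilon)$ calls suffices for accuracy $\varepsilon$. Theorem 5 still requires exact probabilities, and it would be useful to allow learned ones. Finally, a circuit can also be evaluated on soft evidence, which Theorem 2 does not cover, so Corollary 1 may be improvable.

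## Appendix A. Technical preparations

### A.1 Iterating a measure-preserving procedure

Iterating a bijection $A\to B$ to obtain a bijection $A\setminus B\to B\setminus A$ is the idea behind the involution principle of Garsia and Milne (1981). The next lemma is a randomized version, with a bound on visits in the spirit of Kac (1947).

**Lemma 1.** *Let $m(A)=m(B)=1$. Let $K$ be a randomized procedure that, on a uniform point of $A$, terminates almost surely and returns a uniform point of $B$. Suppose that $K$ returns every point of a measurable set $F\subseteq A\cap B$ unchanged.*

*Draw $\zeta_0$ uniformly from $A$. If $\zeta_0\in B$, set $\tau=0$. Otherwise, generate $\zeta_{k+1}=K(\zeta_k)$ with fresh randomness, until the first index $\tau$ with $\zeta_\tau\notin A$. Then:*

1. *For every measurable $c\ge0$,*
$$
\mathbb E\sum_{k:\ K\text{ is applied to }\zeta_k}c(\zeta_k)\le\int_{A\setminus F}c\,dm.
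$$
2. *The process terminates almost surely, and $\zeta_\tau$ is uniform on $B$.*

*Proof.* View $K$ as a sub-Markov kernel, in which nontermination loses mass. The hypotheses say that $m|_AK=m|_B$ and $m|_FK=m|_F$. Subtracting gives
$$
m|_{A\setminus F}\,K=m|_{B\setminus F}.\tag{6}
$$
Let $\alpha_k(E)$ be the probability that $K$ is applied to $\zeta_k$ and $\zeta_k\in E$. Then
$$
\alpha_0=m|_{A\setminus B},\qquad\alpha_{k+1}=(\alpha_kK)|_A.
$$
We claim that $G_k=\alpha_0+\dots+\alpha_k$ satisfies $G_k\le m|_{A\setminus F}$. This holds for $k=0$ because $F\subseteq B$. If it holds for $k$, then (6) gives
$$
G_{k+1}=\alpha_0+(G_kK)|_A\le m|_{A\setminus B}+m|_{(A\cap B)\setminus F}=m|_{A\setminus F}.
$$
Thus $G=\sum_k\alpha_k\le m|_{A\setminus F}$, which proves part 1.

Taking $c=1$ shows that $K$ is applied finitely often, almost surely. Next take $c(\zeta)$ to be the probability that $K(\zeta)$ does not terminate. This function vanishes almost everywhere on $A$, so every application terminates almost surely.

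On the event $\tau\ge1$, the final point has sub-probability law $(GK)|_{B\setminus A}$. By (6), this measure is at most $m|_{B\setminus A}$. Its total mass is
$$
\Pr(\tau\ge1)=m(A\setminus B)=m(B\setminus A),
$$
so the two measures are equal. The event $\tau=0$ contributes $m|_{A\cap B}$, and part 2 follows. ∎

### A.2 Correctness and cost of the recursion

Fix the ordering of the coordinates. For an internal node $I$ and a feasible prefix $w$, use the distributions in (3) to define
$$
\delta(I,w)=\min\Big\{1,\ \sum_{j=1}^3\mathrm{TV}(p_{j-1},p_j)\Big\}.
$$
A *trial at $I$* is one draw in step 2 of $\mathsf{Refresh}$, when that routine is called directly by a sweep at $I$.

**Lemma 2.**

1. *For every node $I$ and feasible prefix $w$, on a uniform input from $A(\nu_I^w)$, the routine $\mathsf{Correct}$ terminates almost surely and returns a uniform point of $A(\mu_I^w)$.*
2. *Let $J=(a,b]$ be an internal node. During a full run of the algorithm, the expected number of sweeps at $J$ is at most $\mathbb E\,\delta(J,X_{[a]})$. The expected number of trials at $J$ is at most one.*

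*Proof.* First consider $\mathsf{Refresh}(p,p',\cdot,\cdot)$ on a uniform point of $A(p)$. It keeps the points of $A(p)\cap A(p')$. With the remaining probability $\gamma=\mathrm{TV}(p,p')$, it returns a uniform point of $A(p')\setminus A(p)$, a set of measure $\gamma$. Its output is therefore uniform on $A(p')$. Its expected number of trials is $\gamma\cdot(1/\gamma)=1$ if $\gamma>0$, and zero otherwise.

**Part 1.** We use induction on $|I|$. For a singleton, $\nu_I^w=\mu_I^w$ and there is nothing to prove. Otherwise, run one sweep on a uniform point $((y,z),u)$ of $A(p_0)$.

- Given $z$, the input $(y,u/\nu_R^w(z))$ to step 1 is uniform on $A(\nu_L^w)$. By induction, the output is uniform on $A(\mu_L^w)$. After rescaling the height, $((y,z),u)$ is uniform on $A(p_1)$.
- Now $y\sim\mu_L^w$. Given $y$, the input to step 2 is uniform on $A(\nu_R^w)$, so the output is uniform on $A(\nu_R^{wy})$.
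- The prefix $wy$ is feasible. By induction, given $y$, the output of the call in step 3 is uniform on $A(\mu_R^{wy})$. The point returned by the sweep is thus uniform on $A(p_3)$.

Let $F=\bigcap_{j=0}^3A(p_j)$. On a point of $F$, the initial test succeeds in each of the three steps, and the sweep returns the point unchanged.

The routine $\mathsf{Correct}$ is exactly the process of Lemma 1 with $A=A(p_0)$, $B=A(p_3)$ and $K=\mathsf{Sweep}$. This proves part 1.

**Part 2.** Every point of $A(p_0)\setminus F$ lies in $A(p_{j-1})\setminus A(p_j)$ for some $j$. By (1),
$$
m(A(p_0)\setminus F)\le\delta(I,w).
$$
For a node $J\subseteq I$, let $N_J(I,w)$ be the expected number of sweeps at $J$ made by $\mathsf{Correct}(I,w,\cdot,\cdot)$ on a uniform input. Lemma 1 with $c=1$ gives
$$
N_I(I,w)\le\delta(I,w).\tag{7}
$$
For $J\ne I$, let $c(\zeta)$ be the expected number of sweeps at $J$ within one sweep at $I$ started from $\zeta$. Each sweep uses fresh randomness, so Lemma 1 gives $N_J(I,w)\le\int_{A(p_0)}c\,dm$.

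This integral is the expected count for a single sweep on a uniform input. The proof of part 1 identified the laws of the inputs that such a sweep passes to its children. Hence
$$
N_J(I,w)\le
\begin{cases}
N_J(L,w),&J\subseteq L,\\
\mathbb E_{y\sim\mu_L^w}\,N_J(R,wy),&J\subseteq R.
\end{cases}\tag{8}
$$
Apply (8) along the path from the root to $J$. Each right turn extends the prefix according to its true conditional law, so the prefix on reaching $J$ is distributed as $X_{[a]}$. Then (7) gives the bound on sweeps.

The same argument proves (8) for the number of trials at $J$. At $I=J$, Lemma 1 bounds this number by the expected number of trials in one sweep on a uniform input, which is at most one. ∎

This proof uses only two properties of the drafts. They are products, so that $\nu_I^w=\nu_L^w\otimes\nu_R^w$, and they are exact on the coordinate immediately after $w$.

### A.3 Information bounds

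**Lemma 3.** *For every internal node $I$ and feasible prefix $w$,*
$$
\delta(I,w)\le\min\Big\{1,\sqrt{\tfrac32\,\mathrm{KL}(\mu_I^w\,\|\,\nu_I^w)}\Big\}.
$$

*Proof.* The supports of $p_0,p_1,p_2,p_3$ are nested and decreasing, so
$$
\mathrm{KL}(p_3\|p_0)=\sum_{j=1}^3\mathbb E_{p_3}\log\frac{p_j}{p_{j-1}}.
$$
The function $\log(p_1/p_0)$ depends only on $y$, which has the same law under $p_1$ and $p_3$. Also,
$$
\log\frac{p_2}{p_1}=\sum_{i\in R}\log\frac{\mu_i(z_i\mid wy)}{\mu_i(z_i\mid w)},
$$
and each pair $(y,z_i)$ has the same law under $p_2$ and $p_3$. Therefore
$$
\mathrm{KL}(p_3\|p_0)=\sum_{j=1}^3\mathrm{KL}(p_j\|p_{j-1}).
$$
Pinsker's inequality and Cauchy–Schwarz now give
$$
\sum_{j=1}^3\mathrm{TV}(p_{j-1},p_j)\le\sum_{j=1}^3\sqrt{\tfrac12\mathrm{KL}(p_j\|p_{j-1})}\le\sqrt{\tfrac32\mathrm{KL}(p_3\|p_0)}.\qquad∎
$$

**Lemma 4.** *For $I=(a,b]$, let $C_I=\sum_{a<s<b}(b-s)\iota_s$. Let $\mathcal T_k$ be the set of nodes at depth $k$. Then*
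$$
\mathbb E[Q]\le2+3\sum_{k=0}^{\ell_n-1}\sum_{I\in\mathcal T_k}\min\Big\{1,\sqrt{\tfrac32C_I}\Big\}.
$$

*Proof.* For a fixed ordering, the average of $\mathrm{KL}(\mu_I^w\|\nu_I^w)$ over $w=X_{[a]}$ equals
$$
\sum_{i\in I}\mathcal H(X_i\mid X_{[a]})-\sum_{i\in I}\mathcal H(X_i\mid X_{[i-1]}).
$$
Averaging over the ordering gives $\sum_{t=a}^{b-1}(h_a-h_t)=C_I$. The claim follows from (2), Lemmas 2 and 3, and Jensen's inequality for the concave function $v\mapsto\min\{1,\sqrt{3v/2}\}$. ∎

## Appendix B. Proofs of results in Section 3.1

### B.1 Proof of Theorem 1

Termination and exactness follow from part 1 of Lemma 2 at the root. The intervals in $\mathcal T_k$ partition $[n]$, and $C_I\le|I|\sum_{a<s<b}\iota_s$. By Cauchy–Schwarz and (4),
$$
\sum_{I\in\mathcal T_k}\sqrt{C_I}\le\Big(\sum_{I\in\mathcal T_k}|I|\Big)^{1/2}\Big(\sum_{s=1}^{n-1}\iota_s\Big)^{1/2}\le\sqrt{n\log q}.
$$
Lemma 4 and the inequality $3\sqrt{3/2}<4$ complete the proof. ∎

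### B.2 Proof of Corollary 1

Given evidence $x_S$, set $\theta_{i,c}=\mathbf 1\{c=x_i\}$ for $i\in S$ and $\theta_{i,c}=1$ for $i\notin S$. Then $\mu(x_S)=f(\theta)/f(\mathbf 1)$. When this is positive and $i\notin S$,
$$
\mu_i(c\mid x_S)=\frac1{f(\theta)}\,\frac{\partial f}{\partial\theta_{i,c}}(\theta).
$$
The theorem of Baur and Strassen (1983) states that a polynomial with a circuit of size $s$ can be evaluated together with all its first partial derivatives in $O(s)$ operations. Each query therefore costs $O(s)$.

Outside its queries, trials and nested sweeps, a sweep takes $O(nq)$ operations. A trial at $I$ takes $O(|I|q)$ operations. By Lemma 2, all trials together cost $O(nq\ell_n)$ in expectation. The total expected cost is $O(s\,\mathbb E[\text{number of sweeps}]+s\ell_n)$, and the proof of Theorem 1 bounds the expected number of sweeps by $O(\ell_n\sqrt{n\log q})$. ∎

### B.3 Proof of Theorem 2

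**The family.** Identify $2^r$ of the symbols with $\{0,1\}^r$. The first $k$ coordinates take values among these symbols, and the others are constant. A *site* is a pair $(i,j)\in[k]\times[r]$, standing for bit $j$ of coordinate $i$. The sites with a given $j$ form layer $j$.

In each layer, choose an independent uniform perfect matching. Give each edge an independent uniform label in $\{0,1\}$. Let $\mu$ be uniform on the strings in which the two bits of every edge sum to its label modulo 2. There are $kr/2$ edges, so the entropy is $(kr/2)\log2$.

**Answering a query.** We expose the random instance gradually. A site is *hidden* if its edge has not been exposed. Consider a query $(S,x_S)$. If it uses a symbol that is impossible in every instance, or violates an exposed edge, answer zero.

Otherwise, call a hidden site $(i,j)$ *pending* if $i\in S$. While pending sites remain, choose one from a layer with the most pending sites, and expose its edge and label. If both endpoints are assigned by the query and violate the label, stop and answer zero.

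If no violation is found, then every edge touching $S$ has been exposed. The probability $\mu(x_S)$ is $2^{-e}$, where $e$ is the number of these edges. For each $i\in[k]\setminus S$, the bits of $X_i$ are conditionally independent. Each is determined if its partner is assigned, and uniform otherwise. So the exposed data determine the whole answer.

All choices above depend only on exposed data and the sampler's randomness. Conditionally on these, the hidden sites of each layer are still matched uniformly, with independent uniform labels.

**Progress per query.** Suppose that the chosen layer has $p$ pending sites. The exposed partner is pending with probability at least $(p-1)/k$, and in that case the label is violated with probability $1/2$.

Put $\beta=\sqrt{2k/r}$. While more than $r(1+\beta)$ sites are pending, we have $p-1>\beta$, so each exposure ends the query with probability at least $\beta/(2k)$. This phase has at most $2k/\beta$ exposures in expectation. At most $r(1+\beta)$ exposures follow it. Conditionally on the past, a query thus exposes in expectation at most
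$$
\frac{2k}\beta+r(1+\beta)=2\sqrt{2kr}+r\le4\sqrt{kr}
$$
edges, where we used $r\le k$.

**Conclusion.** Treat the sampler's output as one more query, with $S=[n]$. With probability at least $1-\varepsilon$, the output lies in the support of $\mu$. In that case no violation is found, and all $kr/2$ edges end up exposed. Summing the bound above over the queries gives
$$
(1-\varepsilon)\frac{kr}2\le4\sqrt{kr}\,\big(\mathbb E[Q]+1\big),
$$
where the expectation includes the random instance. Some instance therefore satisfies the claimed bound. ∎

### B.4 Proof of Theorem 3

**Part 1.** Let $\mu$ be the point mass at a uniformly random string. Every answer is $0$ or $1$. Once its randomness is fixed, the sampler has at most $2^{Q_0}$ possible outputs. Its success probability is thus at most $2^{Q_0-n}$. This must be at least $3/4$, so $Q_0\ge n$.

**Part 2.** Choose $k$ uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$. Then choose $M\in\mathbb F_2^{n\times k}$ and $c\in\mathbb F_2^n$ independently and uniformly. Let $V=c+\operatorname{Im}M$ and
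$$
\mu=\tfrac12\mathrm{Unif}(\mathbb F_2^n)+\tfrac12\mathrm{Unif}(V).
$$
Fix a query $(S,x_S)$ with $|S|=s$. A nonuniform marginal can appear in the answer only if both of the following hold:

- The assignment $x_S$ extends to a point of $V$. Given $k$, this has probability at most $2^{k-s}$.
- Some row of $M$ outside $S$ lies in the span of the rows in $S$. Given $k$, this has probability at most $n2^{s-k}$.

Indeed, if the first condition fails, the second mixture component has posterior weight zero. If the second fails, every unassigned bit is conditionally uniform in each component of positive posterior weight.

Splitting the sum into the ranges $k<s$, $s\le k\le s+\log_2n$ and $k>s+\log_2n$ gives
$$
\sum_k\min\{1,\,2^{k-s},\,n2^{s-k}\}\le1+(\log_2n+1)+2.
$$
A fixed query therefore reveals a nonuniform marginal with probability at most $(\log_2n+4)/\lfloor n/2\rfloor$.

Fix the sampler's randomness, and consider the reference run in which every returned marginal is uniform. Its queries and output do not depend on $(k,M,c)$, so its output lies in $V$ with probability at most $2^{-n/2}$. The true run agrees with the reference run unless one of these queries reveals a nonuniform marginal. Since $\mu(V)\ge1/2$, accuracy requires
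$$
\frac14\le2^{-n/2}+\frac{Q_0(\log_2n+4)}{\lfloor n/2\rfloor}.
$$
For $n\ge6$, the first term on the right is at most $1/8$, and the claim follows. ∎

## Appendix C. Proofs of results in Section 3.2

### C.1 Comparison with the effective total correlation

Dmitriev et al. (2026) define their quantity as $\int_0^\infty\min\{1,t\}\,\mathcal I(t)\,dt$. Here $\mathcal I(t)$ is the sum, over ordered pairs of coordinates, of their mutual information given all other coordinates, after each coordinate has been masked independently with probability $1-e^{-t}$. With $p=e^{-t}$, conditioning on the mask gives
$$
\mathcal I(t)=n(n-1)\sum_{s=1}^{n-1}\binom{n-2}{s-1}p^{s+1}(1-p)^{n-1-s}\,\iota_s.
$$
Since $\int_0^1p^s(1-p)^{n-s}\,dp=s!\,(n-s)!/(n+1)!$, we obtain
$$
\int_0^\infty(1-e^{-t})\,\mathcal I(t)\,dt=\sum_{s=1}^{n-1}\frac{s(n-s)}{n+1}\,\iota_s=\mathcal D.
$$
The comparison follows from $1-e^{-t}\le\min\{1,t\}\le\frac e{e-1}(1-e^{-t})$.

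### C.2 Proof of Theorem 4

Fix a depth $k<\ell_n$, and list its intervals from left to right as $I_0,I_1,\dots$. Their lengths lie in $\{\lambda,\lambda+1\}$. The interval $I_0$ contributes at most $1$ to the inner sum in Lemma 4.

Let $I_j=(a,b]$ with $j\ge1$, and let $a<s<b$. Then $b-s\le\lambda$ and $s>j\lambda$, so
$$
\frac{b-s}{\omega_s}=\frac{n+1}n\Big(\frac{b-s}s+\frac{b-s}{n-s}\Big)\le\frac32\Big(\frac1j+\sum_{t=a}^{b-1}\frac1{n-t}\Big)=:\kappa_j.
$$
Hence $C_{I_j}\le\kappa_j\mathcal D_j$, where $\mathcal D_j=\sum_{a<s<b}\omega_s\iota_s$.

The intervals are disjoint, so $\sum_j\mathcal D_j\le\mathcal D$ and $\sum_j\kappa_j\le3\sum_{t=1}^n1/t\le3\log(en)$. By Cauchy–Schwarz,
$$
\sum_{I\in\mathcal T_k}\min\Big\{1,\sqrt{\tfrac32C_I}\Big\}\le1+\sqrt{\tfrac92\,\mathcal D\log(en)}.
$$
Lemma 4 and the inequality $3\sqrt{9/2}<7$ complete the proof. ∎

### C.3 Proof of Corollary 2

A draft $\nu_J^w$ can be obtained from $|J|$ single-marginal queries in one round. The same is true of a value $\mu_J^w(x)$, by the chain rule. If one of these queries conditions on an infeasible prefix, then an earlier factor in the chain rule is zero, and the answer is irrelevant.

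A sweep at $I$ needs, in order:

1. the value $\mu_L^w(y)$ for the incoming $y$;
2. the value $\mu_L^w(y)$ and the draft $\nu_R^{wy}$ for the updated $y$;
3. the value $\mu_R^{wy}(z)$ for the refreshed $z$.

Outside its nested sweeps, it thus uses three rounds and $2|I|$ queries. The root uses two further rounds and $2n$ queries. So the number of rounds obeys (2), and the bounds of Theorems 1 and 4 apply to it.

By Lemma 2, each node is swept at most once in expectation. The expected number of queries is therefore at most $2n+2n\ell_n$. ∎

### C.4 Proof of Theorem 5

For a feasible prefix $w$ of length $a<n$, the $q$ counter values $\mu(wc)$, $c\in[q]$, determine both $\mu(w)$ and $\mu_{a+1}(\cdot\mid w)$. Form product drafts $\widetilde\nu_J^w$ from this exact marginal at coordinate $a+1$ and from $\widehat\mu_i(\cdot\mid w)$ at the coordinates $i>a+1$. Run Algorithm 1 with these drafts. Each query is replaced by one step of the kind described in the theorem.

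The drafts have the two properties noted after Lemma 2. The output is therefore exact, and part 2 of that lemma holds with the quantity $\widetilde\delta(I,w)$ defined from the corresponding distributions $\widetilde p_0,\widetilde p_1,\widetilde p_2$ and $\widetilde p_3=p_3$. By the triangle inequality,
$$
\widetilde\delta(I,w)\le\delta(I,w)+\mathrm{TV}(p_0,\widetilde p_0)+2\,\mathrm{TV}(p_1,\widetilde p_1)+2\,\mathrm{TV}(p_2,\widetilde p_2).
$$
Let $I=(a,b]$ have left child $(a,c]$. Average over the ordering and over $w=X_{[a]}$. Additivity of KL divergence for products gives
$$
\mathbb E\,\mathrm{KL}(p_0\|\widetilde p_0)\le|I|e_a,\qquad
\mathbb E\,\mathrm{KL}(p_1\|\widetilde p_1)\le|I|e_a,\qquad
\mathbb E\,\mathrm{KL}(p_2\|\widetilde p_2)\le|I|e_c.
$$
By the inequalities of Pinsker and Jensen,
$$
\mathbb E\,\widetilde\delta(I,w)\le\mathbb E\,\delta(I,w)+3\sqrt{|I|e_a/2}+2\sqrt{|I|e_c/2}.
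$$
On each level, the left endpoints $a$ are distinct, and so are the split points $c$. By Cauchy–Schwarz, the additional terms sum to at most $5\sqrt{n\mathcal E/2}$ per level. By (2), they add at most $15\ell_n\sqrt{n\mathcal E/2}\le11\ell_n\sqrt{n\mathcal E}$ steps in expectation. The terms $\mathbb E\,\delta(I,w)$ are bounded as in the proofs of Theorems 1 and 4. ∎
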